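# Logarithmic Momentum Windows Suffice for Randomly Rescaled Sign Methods under Relatively Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers that follow the sign of a momentum buffer are biased when gradient noise is skewed. Standard analyses control this bias by averaging about $\sqrt K$ gradients in a run of $K$ steps, whereas the Anolog optimizer averages about $\log K$. We determine how short the window can be. We assume that stochastic gradients are Lipschitz in mean, have bounded second moments, and never exceed $\sqrt\kappa$ times their root mean square in any coordinate.

With plain averaging over $n$ steps, sign momentum has a worst-case gradient floor of order $1/n$. Multiplying each gradient by one independent scalar, drawn from a fixed law, makes the floor exponentially small. A window of length $O(\kappa\log K)$ then attains the SGD rate $K^{-1/4}$ for the gradient norm. This length is optimal among constant-step, finite-window, scale-invariant rules with bounded updates that respond to a constant gradient. Under related boundedness conditions, the same multiplier gives the SGD rate up to logarithms for Muon with an $O(\log K)$ window and for Adam with an $O(\log^2K)$ window.

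## 1 Introduction

Signum (Bernstein et al., 2018) and Ano (Kegreisz, 2025) take their direction from the sign of an average of recent gradients. The expected sign follows the median of that average, while descent requires its mean. Convergence proofs usually close the gap by averaging until the noise is smaller than the target accuracy.

Kegreisz (2025) exposes the tension this creates. The theorem there uses $\beta_{1,k}=1-1/\sqrt k$ and bounds the *squared* gradient norm by $\tilde O(K^{-1/4})$. The variant proposed for practice, Anolog, uses $\beta_{1,k}=1-1/\log(k+2)$, because long windows react slowly to a changing objective. That schedule has no guarantee. Can a logarithmic window support a polynomial rate?

For plain momentum it cannot. It can once the gradient $g_k$ is replaced by $W_kg_k$, where the independent scalars $W_k$ satisfy
$$\mathbb E\sin(uW)=u\quad\text{for all small }u .$$
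This amounts to rescaling the loss before backpropagation. It needs no extra buffer and no knowledge of the gradient scale.

Our contributions are the following. The first three concern the class described in the abstract (Assumptions 1–3 with $\theta=0$).

- **Sufficiency.** Rescaled sign momentum reaches gradient norm $O(K^{-1/4})$ with a flat window of length $O(\kappa\log K)$. It reaches $O((\log K/K)^{1/4})$ with Anolog's window multiplied by a constant of order $\kappa$ (Theorem 1, Corollary 1).
- **Failure of plain momentum.** Without rescaling, the floor is of order $1/n$. Anolog itself has no polynomial worst-case rate for any choice of constant step size (Theorem 3).
- **Necessity.** Every constant-step, bounded, scale-invariant rule on the last $n$ gradients that responds to a constant gradient needs $n=\Omega(\kappa\log K)$ to attain the SGD rate (Theorem 4).
- **Other optimizers.** Under the boundedness conditions of Theorem 2, the multiplier also works for steepest descent in any norm, for smoothed Muon with a window free of the matrix size, and for Adam.

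## 2 Related Work

**Sign-based methods.** Sign descent can fail under skewed noise (Karimireddy et al., 2019). Momentum repairs normalized descent (Cutkosky & Mehta, 2020). Recent analyses of Signum and Muon obtain the rate $K^{-1/4}$ with windows of order $\sqrt K$ (Jiang et al., 2025; Tao et al., 2026). They need only finite variance and a smooth objective. We assume more, and shorten the window exponentially.

**Adaptive methods.** Adam can fail with fixed decay rates (Reddi et al., 2018), and standard rate guarantees take $1-\beta_2$ of order $1/K$ (Défossez et al., 2022). Dereich et al. (2025) bound its limiting error on strongly convex problems by a term linear in $1-\beta_2$, for large enough batches. They also show that the error is nonzero for asymmetric two-point data. ADOPT (Taniguchi et al., 2024) removes the bias by changing the update rule. We change only its input.

**Randomization and symmetrization.** Additive noise narrows the gap between mean and median (Chen et al., 2020). It makes the sign unbiased up to scale when its range dominates the input (Jiang et al., 2025; Yu et al., 2026), which requires a known or tracked scale. Armacki et al. (2025) symmetrize i.i.d. noise using an exact or large-batch gradient at a reference point. Zhang & Cutkosky (2024) scale updates by exponential variables to handle non-smoothness.

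**Discussion.** Several ingredients have classical precedents. Prescribing a Fourier transform near the origin underlies dither theory (Schuchman, 1964) and flat-top kernels (Politis & Romano, 1999). The wild bootstrap uses multipliers with prescribed moments (Mammen, 1993). The $1/n$ gap between the mean and median of an average appears in Yin et al. (2018). Our proofs also use Lindeberg-type interpolation and polynomial extrapolation.

## 3 Algorithm

Let $g(x,\zeta)\in\mathbb R^d$ be a stochastic gradient of $f$. All samples and multipliers are independent, and $\operatorname{sign}(0)=0$.

> **Algorithm 1: Rescaled sign momentum**
>
> **Input:** $x_1$, a step size $\eta$, and deterministic weights $a_{k,j}\ge0$ with $\sum_ja_{k,j}\le1$.
>
> For $k=1,\dots,K$:
> 1. Compute $g_k=g(x_k,\zeta_k)$ and draw a scalar $W_k$.
> 2. Set $m_k=\sum_{j=0}^{k-1}a_{k,j}W_{k-j}g_{k-j}$.
> 3. Set $x_{k+1}=x_k-\eta\,r_k\odot\operatorname{sign}(m_k)$, with $r_k$ specified below.

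**The multiplier.** The $W_k$ are copies of a variable $W$. We call $W$ *admissible* if $\mathbb EW^2<\infty$ and, for some $\Omega,\gamma>0$:

- $\mathbb E\sin(uW)=u$ for $|u|\le\Omega$;
- its law is a mixture with weight $\gamma$ on the point $0$ and weight $\gamma$ on $\mathcal N(0,1)$.

In particular $\mathbb EW=1$. Lemma 1 constructs admissible multipliers with arbitrarily small variance. We fix one throughout.

**The window.** The weights have *window* $n$, *reach* $N\ge n$ and *burn-in* $k_0\ge N$ if, for $k_0\le k\le K$,
$$a_{k,j}\le\frac4n\ \ (j<N),\qquad a_{k,j}\ge\frac1{2n}\ \ (j<n/8),\qquad\sum_{j\ge N}a_{k,j}\le\frac1K.\tag{1}$$
For $K\ge100$, this covers three schedules.

| Schedule | $n$ | $N$ | $k_0$ |
|---|---|---|---|
| Flat average of $n$ gradients | $n$ | $n$ | $n$ |
| $\beta_{1,k}=1-1/n$ | $n$ | $\lceil n\log K\rceil$ | $N$ |
| $\beta_{1,k}=1-\frac1{\lambda\log(k+2)}$, $\lambda\ge1$ | $\lceil\lambda\log(K+2)\rceil$ | $\lceil n\log K\rceil$ | $N+\lceil K^{1/3}\rceil$ |

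The last two rows refer to $m_k=\beta_{1,k}m_{k-1}+(1-\beta_{1,k})W_kg_k$ with $m_0=0$. They satisfy (1) because $1-\beta_{1,l}\in[1/n,4/n]$ during the preceding $N$ steps. Anolog's schedule is the case $\lambda=1$.

**Sign–magnitude decoupling.** The *unit magnitude* is $r_k=\mathbf 1$. The *Ano-type magnitude* is
$$r_k=\frac{|g'_k|}{\sqrt{\hat v_k}+\varepsilon}\quad\text{coordinatewise}.$$
Here $g'_k=g(x_k,\zeta'_k)$ uses a second sample, $\varepsilon>0$, and $\hat v_k$ is Adam's bias-corrected average of the squares of these second gradients.

## 4 Extension

The multiplier does not depend on the sign function. We also study three updates of the form $x_{k+1}=x_k-\eta u_k$, with $m_k=\beta_1m_{k-1}+(1-\beta_1)W_kg_k$ and $m_0=0$.

- **Steepest descent.** Here $u_k$ is a subgradient of a fixed norm at $m_k$. The nuclear norm gives Muon (Jordan et al., 2024) with exact orthogonalization.
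- **Smoothed Muon.** The parameter is a matrix and $u_k=m_k(m_k^\top m_k+\varepsilon^2I)^{-1/2}$.
- **Adam.** Here $u_k=m_k/(\sqrt{v_k}+\varepsilon)$, with $v_k=\beta_2v_{k-1}+(1-\beta_2)(W_kg_k)^2$, $v_0=0$, and no bias correction.

## 5 Analysis

### 5.1 Theoretical Analysis

Unless stated otherwise, $c,C,c_i,C_i$ are positive constants that depend only on the law of $W$. The notation $\tilde O$ hides powers of $\log K$ and dependence on fixed problem and algorithm parameters. From now on $|\cdot|$ is the Euclidean or Frobenius norm.

**Assumption 1 (Smoothness and lower bound).** For all $x,y$, $\mathbb E\|g(x,\zeta)-g(y,\zeta)\|_1\le L\|x-y\|_\infty$. Also $f(x_1)-\inf f\le\Delta$.

**Assumption 2 (Moments).** For all $x$, $\mathbb Eg(x,\zeta)=\nabla f(x)$ and $\sum_is_i(x)\le S$, where $s_i(x)^2=\mathbb Eg_i(x,\zeta)^2$.

**Assumption 3 (Spikes).** There are $\kappa\ge1$ and $\theta\in[0,1/2]$ such that, at every $x$ and for every $i$,
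$$\mathbb E\big[g_i^2\,\mathbf 1\{g_i^2>\kappa s_i^2\}\big]\le\theta s_i^2 .$$

The main case is $\theta=0$, meaning $|g_i|\le\sqrt\kappa\,s_i$ almost surely. It allows skewed, discrete, state-dependent or vanishing noise. It holds for every uniformly sampled finite sum, with $\kappa$ at most the number of terms.

We measure
$$\mathcal E_K=\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x_k)\|_1 .$$

**Main result.**

**Theorem 1.** Let Assumptions 1–3 and (1) hold, with $k_0\le K/2$ and $\eta=\sqrt{\Delta/(LNK)}$. Put
$$Q=\sqrt{\frac{L\Delta N}K}+\frac{Sk_0}K,\qquad\delta=N\Big(\kappa e^{-c_0n/\kappa}+\frac\theta\kappa\Big).$$
If $\delta\le c_1$, then Algorithm 1 with unit magnitude satisfies
$$\mathcal E_K\le C\bigg(Q+\Big(\frac{QS}{\sqrt n}\Big)^{1/2}+\frac{\delta S}{\sqrt n}\bigg).$$
Suppose also that $|g_i|\le G$ and $s_i\ge\sigma>0$ everywhere. Then the same statement holds for the Ano-type magnitude with $\delta+L\eta N^2$ in place of $\delta$. In that case $C$ and $c_1$ also depend on $G,\sigma,\varepsilon$.

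Choose $C_0\ge1$ with $c_0C_0\ge2$. Substituting the schedules of Section 3 gives the following.

**Corollary 1.** Let $\theta=0$ and use the unit magnitude.

1. A flat window with $n=\lceil C_0\kappa\log K\rceil$ gives
$$\mathcal E_K\le C(L\Delta S^2/K)^{1/4}+\tilde O(K^{-1/2}).$$
2. The logarithmic schedule with fixed $\lambda\ge C_0\kappa$ gives
$$\mathcal E_K\le C(L\Delta S^2\log K/K)^{1/4}+\tilde O(K^{-1/3}).$$

Both rates in $K$ also hold for the Ano-type magnitude under its additional conditions.

**Theorem 2.** Let Assumptions 1–2 hold and $\eta=K^{-1/2}$. In each case below,
$$\frac1K\sum_{k=1}^K\mathbb E|\nabla f(x_k)|^2=\tilde O(K^{-1/2}).$$

- **(a)** Steepest descent in any norm, if $|g|\le G$ and $\mathbb Egg^\top\succeq\sigma^2I\succ0$ everywhere, and $1/(1-\beta_1)=\lceil C(G/\sigma)^2\log K\rceil$.
- **(b)** Smoothed Muon, if $\|g\|_{\rm op}\le G$, $0<\varepsilon\le G$, and $1/(1-\beta_1)=\lceil C(G/\varepsilon)\log K\rceil$.
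- **(c)** Adam, if Assumption 3 holds with $\theta=0$, $\varepsilon>0$, $0\le\beta_1\le\beta_2$, and $1/(1-\beta_2)=\lceil C\kappa\log^2K\rceil$.

**Proof sketch.** For a bounded scalar $g$ and small $t$,
$$\operatorname{Im}\mathbb Ee^{itWg}=t\,\mathbb Eg .$$
At low frequencies, the asymmetry of $Wg$ therefore depends only on the mean of $g$. Averaging $n$ terms suppresses the other frequencies by $e^{-cn/\kappa}$. We turn this into a descent inequality by interpolating between $W$ and its symmetrization. Convexity then transfers the inequality from gradients sampled at one point to gradients sampled along the trajectory. Appendices A and B contain the proofs.

**Discussion.** The usual argument makes the momentum sign correct with high probability. Here it may be wrong almost half of the time. The proof shows that its small advantage points downhill, up to an exponentially small error.

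### 5.2 Noise Robustness Analysis

The parameter $\theta$ covers unbounded noise with the same multiplier.

**Corollary 2.** Let Assumptions 1–2 hold. Algorithm 1 with unit magnitude and flat or constant-$\beta_1$ weights attains $\mathcal E_K=\tilde O(K^{-1/4})$ with:

1. a window $n=O(\log^2K)$, if $\mathbb E\exp(g_i^2/(Bs_i^2))\le2$ whenever $s_i>0$;
2. a window $n=\tilde O(K^{1/(2p-2)})$, if $\mathbb E|g_i|^p\le Bs_i^p$ for some $p>2$.

Here $B$ is uniform in $x$ and $i$.

*Proof.* Use $n=\lceil C_0\kappa\log K\rceil$ in Theorem 1. In case 1, take $\kappa=2B\log K$, so that $\theta=O(1/K)$. In case 2, take $\kappa=K^{1/(2p-2)}$ and $\theta=B\kappa^{1-p/2}$. In both cases $\delta\to0$, $\delta/\sqrt n=\tilde O(K^{-1/4})$, $Q=\tilde O(K^{-1/4})$ and $Q/\sqrt n=\tilde O(K^{-1/2})$. ∎

As $p\downarrow2$, the second window approaches the classical $\sqrt K$.

## 6 Ablation Study

We now remove each ingredient in turn. Call a problem *$\kappa$-standard* if it is convex, one-dimensional, and satisfies Assumptions 1–3 with $L=\Delta=S=1$ and $\theta=0$. Constants in Theorems 3 and 4 are absolute. Proofs are in Appendix C.

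**Removing the multiplier.**

**Theorem 3.** Take $W_k\equiv1$. Let (1) hold with $n\ge C$ and $K\ge C(nN+\sqrt n\,k_0)$.

- **(a)** With unit magnitude, there is a 4-standard problem on which $\mathcal E_K\ge c/n$ for every $\eta>0$.
- **(b)** Consider the original Ano magnitude $r_k=|g_k|/(\sqrt{\hat v_k}+\varepsilon)$, where
$$v_k=\beta_2v_{k-1}-(1-\beta_2)\operatorname{sign}(v_{k-1}-g_k^2)g_k^2,\qquad\hat v_k=\frac{v_k}{1-\beta_2^k},$$
with $v_0=0$, $\beta_2\in[1/2,1)$ and $0<\varepsilon\le1$. There is a 4-standard problem on which $\mathcal E_K\ge c\varepsilon/n^2$ for every $\eta>0$.

Thus Anolog, with a constant step and no weight decay, has worst-case error at least $c\varepsilon/\log^2K$.

Part (a) is sharp. For $W_k\equiv1$, unit magnitude and $\theta=0$, Theorem 1 holds with $\delta=\sqrt{\kappa/n}$ (Remark 1). For fixed $\kappa\ge4$, Signum with the logarithmic schedule therefore has worst-case rate $\Theta(1/\log K)$.

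**Shortening the window.** An *$n$-window rule* is a scalar update $x_{k+1}=x_k-\eta u_k$ with $|u_k|\le1$ such that, for $k\ge n$,
$$u_k=U(g_k,\dots,g_{k-n+1};\,\omega_k,\dots,\omega_{k-n+1}).$$
The $\omega_k$ are i.i.d. random seeds and $U$ is measurable. We require two properties:

- *Scale invariance:* $U$ is unchanged when all gradients are multiplied by the same positive number.
- *Response to a constant gradient:* $\mathbb EU(1,\dots,1;\omega)\ge1/2$.

Algorithm 1 with unit magnitude and a flat window is such a rule once $n\ge4\operatorname{Var}W$.

**Theorem 4.** For every $\kappa\ge4$ and every $n$-window rule, there is a $\kappa$-standard problem such that, for all $\eta>0$ and $K\ge Cne^{Cn/\kappa}$,
$$\mathcal E_K\ge\frac cn\,e^{-Cn/\kappa}.$$
In particular, fix $\kappa$ and let $K$ be large. Every rule with $n\le c\kappa\log K$ then has worst-case error at least $K^{-1/8}$, even if the rule depends on $K$.

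Together with Corollary 1, this shows that the shortest window attaining the SGD rate in this class has length $\Theta(\kappa\log K)$.

## 7 Limitations and Discussion

Our assumptions are stronger than smoothness of $f$ and finite variance. The ratio $\kappa$ can be large for sparse gradients, although Theorem 4 shows that this dependence is necessary for window rules. In Theorem 2(a), $(G/\sigma)^2$ is at least the dimension. Part (b) avoids this by smoothing.

The positive result for Ano uses a second sample and Adam's second moment. It does not cover the shared sample or the Yogi-type rule of the original. Both lower bounds concern constant step sizes, and Theorem 4 does not apply to infinitely supported averages. We have not optimized constants or run experiments.

## 8 Conclusion

Under relatively bounded noise, plain sign momentum with a logarithmic window converges only logarithmically. One random scalar per step restores the SGD rate. The resulting window length is optimal for the finite-window rules of Section 6, and the same scalar works for Muon and Adam under the conditions of Theorem 2.

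## A Convergence Proof for Algorithm 1

### A.1 Preliminary lemmas

Fix a smooth even function $\chi$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

**Lemma 1 (Existence).** Admissible multipliers exist, with arbitrarily small variance.

*Proof.* For $\tau\in(0,1]$, Fourier inversion gives a real odd Schwartz function $q$ with
$$\int q(w)\sin(uw)\,dw=(u-\sin u)\,\chi(u/\tau).$$
Put $A=1+\int|q|$. Let $V$ have an atom of mass $1/A$ at 1, together with the density $(q+|q|)/A$. This is a probability law because $\int q=0$. Since $|q|$ is even, $\mathbb E\sin(uV)=u/A$ for $|u|\le\tau/2$.

Take $0<\gamma\le1/3$. Let $W$ be $0$ with probability $\gamma$, standard Gaussian with probability $\gamma$, and $AV/(1-2\gamma)$ otherwise. Then $W$ is admissible.

The functions $t\mapsto\tau^{-3}(\tau t-\sin\tau t)\chi(t)$ have common compact support, and each of their derivatives is bounded uniformly in $\tau$. Hence $q(w)=\tau^4q_\tau(\tau w)$ with $q_\tau$ bounded in Schwartz space. It follows that $\int(1+w^2)|q|=O(\tau)$ and $\mathbb E(W-1)^2=O(\tau+\gamma)$. ∎

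Define the linear functional
$$\Lambda F=\tfrac12\mathbb E[F(W)-F(-W)]-F'(0).$$
Admissibility says that $\Lambda$ annihilates $w\mapsto e^{iuw}$ for $|u|\le\Omega$. Let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density.

**Lemma 2 (Smoothed functions).** Let $F=F_0*\varphi_\tau$ with $|F_0|\le1$. Then $|\Lambda F|\le1+1/\tau$. If $\tau\ge1$, then $|\Lambda F|\le Ce^{-c\tau^2}$.

*Proof.* The first bound follows from $|F|\le1$ and $|F'|\le1/\tau$.

For the second, let $\rho$ have Fourier transform $e^{-\tau^2u^2/2}(1-\chi(u/\Omega))$. The Schwartz function $\varphi_\tau-\rho$ has spectrum in $[-\Omega,\Omega]$. By Fubini, $\Lambda$ annihilates its translates, and hence its convolution with $F_0$. Therefore
$$|\Lambda F|\le\|\rho\|_{L^1}+\|\rho'\|_{L^1}.$$
Apply the inequality $\|\rho\|_{L^1}\le C(\|\hat\rho\|_{L^2}+\|\hat\rho'\|_{L^2})$ to $\rho$ and to $\rho'$. Each resulting integrand is supported on $|u|\ge\Omega/2$ and is bounded by $e^{-\tau^2u^2}$ times a polynomial in $\tau$ and $|u|$. This gives the claim. ∎

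### A.2 Auxiliary quantities

In A.2–A.4, $g_0,\dots,g_{N-1}$ are i.i.d. copies of a vector $g\in\mathbb R^b$ with
$$\mathbb Eg=\mu,\qquad\mathbb Egg^\top=I,\qquad\mathbb E\big[|g|^2\mathbf 1\{|g|^2>\kappa\}\big]\le\theta\le\tfrac12.$$
Thus $|\mu|\le1$ and $b\le2\kappa$. Theorem 1 needs only $b=1$.

The weights $a_j\ge0$ sum to at most 1 and satisfy the first two conditions of (1). We assume $\delta\le c_1$. We choose $c_0$ below all the exponent constants that follow, and then choose $c_1$ small. This forces $n/\kappa$ to exceed any required constant.

For $s\in[0,1]$, let $\pi_s$ be the mixture of the laws of $W$ and $-W$ with weights $(1+s)/2$ and $(1-s)/2$. Each $\pi_s$ retains the zero and Gaussian components, and $\pi_0$ is symmetric.

Let $J$ be the set of even indices or the set of odd indices. In both cases it contains at least $n/20$ indices below $n/8$. Write
$$M_J^s=\sum_{j\in J}a_jW_jg_j\quad\text{with }W_j\sim\pi_s,\qquad M=M^1_{\rm even}+M^1_{\rm odd}.$$

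**Lemma 3 (Gaussian component).** Let $\nu=\gamma/(320n)$. The law of $M_J^s$ is within total variation distance $be^{-cn/\kappa}\le2\delta$ of the law of $Y+\sqrt\nu Z$, for some $Y$ independent of $Z\sim\mathcal N(0,I)$.

*Proof.* Let $\iota_j$ indicate that $W_j$ comes from the Gaussian component. The matrices
$$X_j=\iota_j\,g_jg_j^\top\mathbf 1\{|g_j|^2\le\kappa\}$$
satisfy $0\preceq X_j\preceq\kappa I$ and $\mathbb EX_j\succeq\gamma I/2$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For independent $b\times b$ matrices with $0\preceq X_j\preceq\kappa I$ and $\sum\mathbb EX_j\succeq tI$, it gives $\sum X_j\succeq tI/2$ with probability at least $1-be^{-t/(8\kappa)}$.

Apply it to the indices $j\in J$ below $n/8$, with $t=\gamma n/40$. Outside an event of probability $be^{-cn/\kappa}$,
$$\Gamma:=\sum_{j\in J}\iota_ja_j^2g_jg_j^\top\succeq\nu I .$$
Condition on all $g_j$, all $\iota_j$, and the $W_j$ with $\iota_j=0$. Then $M_J^s$ is Gaussian with covariance $\Gamma$. On the good event, let $Y$ be conditionally Gaussian with the same mean and covariance $\Gamma-\nu I$. Elsewhere let $Y=0$. ∎

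### A.3 Lemma for the sign mismatch

Set $h=1/80$.

**Lemma 4.** Let $\psi:\mathbb R^b\to[-1,1]$ be odd and measurable, with $t\mapsto\psi(y+t\mu)$ nondecreasing for every $y$. Then
$$\mathbb E\psi(M-2h\mu)\ge-C\delta .$$

*Proof.* Let $\Psi(y)=\mathbb E\psi(y+Y+\sqrt\nu Z)$, where $Y$ is any vector independent of $Z$. Then $\Psi$ is smooth and $0\le\partial_\mu\Psi\le\nu^{-1/2}$. We first prove
$$\mathbb E\Psi(M_J^1-h\mu)\ge\mathbb E\Psi(M_J^0)-C\delta.\tag{2}$$

*Interpolation.* Put
$$\mathcal I(s)=\mathbb E\Psi(M_J^s-sh\mu),\qquad R_j=M_J^s-sh\mu-a_jW_jg_j,\qquad F_j(w)=\Psi(R_j+wa_jg_j).$$
Differentiating the product of the laws $\pi_s$ and the shift gives
$$\mathcal I'(s)=\sum_{j\in J}\mathbb E\big[F_j'(0)+\Lambda F_j\big]-h\,\mathbb E\,\partial_\mu\Psi(M_J^s-sh\mu).\tag{3}$$

*Error terms.* If $a_jg_j=0$, then $\Lambda F_j=0$. Otherwise, isolate the component of $Z$ along $g_j$. This puts $F_j$ in the form of Lemma 2, with
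$$\tau=\frac{\sqrt\nu}{a_j|g_j|}\ge\frac{c\sqrt n}{|g_j|}.$$
Splitting at $|g_j|^2=\kappa$ and using $n\ge C\kappa$,
$$\mathbb E|\Lambda F_j|\le Ce^{-cn/\kappa}+\frac\theta\kappa+\frac{C\theta}{\sqrt{n\kappa}}\le\frac{C\delta}N .$$

*Main terms.* Since $g_j$ is independent of $R_j$, we have $\mathbb EF_j'(0)=a_j\mathbb E\,\partial_\mu\Psi(R_j)$. Let $\iota_j^0$ indicate that $W_j$ comes from the zero component. It is independent of $R_j$, and $R_j=M_J^s-sh\mu$ when $\iota_j^0=1$. With $T=\gamma^{-1}\sum_{j\in J}a_j\iota_j^0$, equation (3) therefore gives
$$\mathcal I'(s)\ge\mathbb E\big[(T-h)\,\partial_\mu\Psi(M_J^s-sh\mu)\big]-C\delta .$$
With probability at least $1-e^{-cn}$, at least $\gamma n/40$ indices $j\in J$ below $n/8$ have $\iota^0_j=1$. On that event $T\ge h$. Hence
$$\mathcal I'(s)\ge-C\sqrt n\,e^{-cn}-C\delta\ge-C\delta,$$
and integration proves (2).

*Conclusion.* Apply (2) to each half in turn, using Lemma 3 on the other half to supply the Gaussian component:
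$$\begin{aligned}\mathbb E\psi(M^1_{\rm even}+M^1_{\rm odd}-2h\mu)&\ge\mathbb E\psi(M^1_{\rm even}+M^0_{\rm odd}-h\mu)-C\delta\\&\ge\mathbb E\psi(M^0_{\rm even}+M^0_{\rm odd})-2C\delta .\end{aligned}$$
The last expectation vanishes because $\psi$ is odd and its argument has a symmetric law. ∎

### A.4 Bound on the descent term

Fix a norm $\|\cdot\|$ on $\mathbb R^b$, and let $D$ be the ratio of its maximum to its minimum on the Euclidean unit sphere. Suppose $\mu\ne0$. Define $\psi(y)$ as the average of the two one-sided derivatives at $t=0$ of $\|y+t\mu\|/\|\mu\|$.

By convexity and symmetry, $\psi$ satisfies the hypotheses of Lemma 4. For $b=1$, it equals $\operatorname{sign}(\mu)\operatorname{sign}(y)$.

**Lemma 5.** For all $m,y$ and every subgradient $u$ of the norm at $m$,
$$\langle\mu,u\rangle\ge\|\mu\|\,\psi(y-h\mu)-\tfrac2h\|m-y\|.\tag{4}$$
Moreover, for some $c_*>0$ depending only on $b$, $D$ and the law of $W$,
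$$\mathbb E\psi(M-h\mu)\ge c_*\min(1,\sqrt n|\mu|)-C\delta.\tag{5}$$

*Proof.* The subgradient and triangle inequalities give
$$h\langle\mu,u\rangle\ge\|m\|-\|m-h\mu\|\ge\|y\|-\|y-h\mu\|-2\|m-y\|.$$
By convexity, $\|y\|-\|y-h\mu\|\ge h\|\mu\|\psi(y-h\mu)$. This proves (4).

For (5), let $C_*$ denote constants with the same dependence as $c_*$, and put $e=\mu/|\mu|$. For $t>0$, convexity gives
$$\psi(y+te)\ge\frac{\|y+te\|-\|y\|}{t\|e\|}\ge1-\frac{2D|y|}t.\tag{6}$$
We have $\mathbb EM=A\mu$ with $A\in[1/16,1]$, and $\mathbb E|M-A\mu|^2\le Cb/n$.

*Large signal.* Apply (6) with $y=M-A\mu$ and $t=(A-h)|\mu|\ge|\mu|/20$. This gives
$$\mathbb E\psi(M-h\mu)\ge1-\frac{C_*}{\sqrt n|\mu|},$$
which proves (5) when $\sqrt n|\mu|\ge2C_*$.

*Small signal.* In the remaining case, $|\mu|$ and $\mathbb E|M|$ are at most $C_*/\sqrt n$. By Lemma 3, we may replace $M$ by $Y'+\sqrt\nu\,\xi e$ at a total variation cost of $2\delta\le1/4$. Here $\xi$ is a scalar standard Gaussian independent of $Y'$. By Markov's inequality, $|Y'|\le C_*/\sqrt n$ with probability at least $1/2$.

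On this event, (6) and oddness show that the nondecreasing function $F(t)=\psi(Y'+te)$ rises by at least 1 over $[-R,R]$, for some $R=C_*/\sqrt n$. Consequently,
$$\int_{-R+h|\mu|}^{R+2h|\mu|}\big[F(t-h|\mu|)-F(t-2h|\mu|)\big]\,dt\ge h|\mu| .$$
The density of $\sqrt\nu\,\xi$ is at least $c_*\sqrt n$ on this interval. The integrand is nonnegative for all $t$ and $Y'$. Hence
$$\mathbb E\psi(M-h\mu)-\mathbb E\psi(M-2h\mu)\ge c_*\sqrt n|\mu|-C\delta .$$
Lemma 4 completes the proof. ∎

### A.5 Bound on the motion of the iterates

We return to the algorithm. Consider an adapted update $x_{k+1}=x_k-\eta u_k$ with $\|u_k\|_\infty\le\bar r$. For $k\ge k_0$ and $j<N$, define
$$z_k=x_{k-N+1},\qquad\mu_k=\nabla f(z_k),\qquad\tilde g_{k,j}=g(z_k,\zeta_{k-j}).$$
Let $\mathbb E_k$ condition on everything drawn through step $k-N$. Under $\mathbb E_k$, the point $z_k$ is fixed and the pairs $(W_{k-j},\tilde g_{k,j})$ are i.i.d. Write $\operatorname{avg}$ for the average over $k_0\le k\le K$.

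**Lemma 6.** Let Assumptions 1–2 hold and $N\le k_0\le K/2$. Then
$$\mathbb E_k\|g_{k-j}-\tilde g_{k,j}\|_1\le L\bar r\eta N,\tag{7}$$
$$\operatorname{avg}\mathbb E\langle\mu_k,u_k\rangle\le\frac{2\Delta}{\eta K}+\frac{2\bar rSk_0}K+2L\bar r^2\eta N.\tag{8}$$

*Proof.* We have $\|x_{k-j}-z_k\|_\infty\le\bar r\eta N$, and the pair $(x_{k-j},z_k)$ is independent of $\zeta_{k-j}$. Assumption 1 gives (7).

The assumptions also give $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$, so
$$f(x_{k+1})\le f(x_k)-\eta\langle\mu_k,u_k\rangle+2L\bar r^2\eta^2N .$$
Since $\|\nabla f\|_1\le S$, we have $f(x_{k_0})-\inf f\le\Delta+\bar rS\eta k_0$. Summing over at least $K/2$ steps gives (8). ∎

Put $M_k=\sum_{j<N}a_{k,j}W_{k-j}\tilde g_{k,j}$. Each $W_{k-j}$ is independent of the two gradients it multiplies. Thus (1) and (7) give
$$\mathbb E\|m_k-M_k\|_1\le C(L\bar r\eta N+S/K).\tag{9}$$

### A.6 Main result

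*Proof of Theorem 1.* Start with the unit magnitude. In each coordinate with $\mu_{k,i}\ne0$, apply (4) with $m=m_{k,i}$ and $y=M_{k,i}$. Then apply (5) under $\mathbb E_k$ to that coordinate divided by $s_i=s_i(z_k)$. Coordinates with $\mu_{k,i}=0$ contribute nothing. By Cauchy–Schwarz,
$$\sum_i|\mu_{k,i}|\min\Big(1,\frac{\sqrt n|\mu_{k,i}|}{s_i}\Big)\ge\sum_i\frac{\mu_{k,i}^2}{|\mu_{k,i}|+s_i/\sqrt n}\ge\frac{\|\mu_k\|_1^2}{\|\mu_k\|_1+S/\sqrt n}.$$

Let $X=\operatorname{avg}\mathbb E\|\mu_k\|_1$. The function $t\mapsto t^2/(t+S/\sqrt n)$ is convex on $[0,\infty)$. Jensen's inequality, (8), (9) and the choice of $\eta$ give
$$\frac{X^2}{X+S/\sqrt n}\le C(Q+\delta X).$$
When $C\delta\le1/2$, this implies
$$\frac{X^2}2\le C\Big(Q+\frac{\delta S}{\sqrt n}\Big)X+\frac{CQS}{\sqrt n}.$$
Solving the quadratic inequality and using $\mathcal E_K\le X+Sk_0/K$ proves the bound.

Now take the Ano-type magnitude, so that $\bar r=G/\varepsilon$. Let $\tilde r_k$ be $r_k$ with its last $N$ samples evaluated at $z_k$. Under $\mathbb E_k$ it is independent of $M_k$, and
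$$\frac{\sigma^2}{G(G+\varepsilon)}\le\mathbb E_k\tilde r_{k,i}\le\bar r .$$
The quantity $\sqrt{\hat v_{k,i}}$ is a weighted Euclidean norm with weights at most 1. Hence $r_{k,i}$ is $(1/\varepsilon+G/\varepsilon^2)$-Lipschitz in the $\ell_1$ norm of its history. Applying (7) to the second samples gives
$$\mathbb E_k\|r_k-\tilde r_k\|_1\le(1/\varepsilon+G/\varepsilon^2)\,L\bar r\eta N^2 .$$
Multiply (4) by $\tilde r_{k,i}$, take $\mathbb E_k$, and use this independence together with (5). Replacing $\tilde r_k$ by $r_k$ costs a constant multiple of $L\eta N^2\|\mu_k\|_1$. The preceding argument then applies with $\delta+L\eta N^2$ in place of $\delta$. ∎

## B Proof of Theorem 2

Let $n$ be the integer specified in the relevant case, and put $N=k_0=\lceil2n\log K\rceil$ and $a_j=(1-\beta_1)\beta_1^j$. In each case we show that $\bar r=\tilde O(1)$ and
$$\mathbb E\langle\mu_k,u_k\rangle\ge c'\,\mathbb E|\mu_k|^2-\tilde O(K^{-1/2}),\tag{10}$$
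with $c'>0$ independent of $K$. The theorem then follows from (8), since the omitted iterates contribute at most $S^2N/K$.

### B.1 Steepest descent

Subgradients of a norm are uniformly bounded, so $\bar r=O(1)$. Let $\Sigma=\mathbb Egg^\top$ at $z_k$. Apply (5) to $\Sigma^{-1/2}g$, with the norm $\|\Sigma^{1/2}\cdot\|$, $\kappa=G^2/\sigma^2$ and $\theta=0$.

Since $\sigma^2I\preceq\Sigma\preceq G^2I$, the ratio $D$ is bounded uniformly in $z_k$. Also $\delta=\tilde O(1/K)$, and
$$\min(1,\sqrt n|\Sigma^{-1/2}\mu_k|)\ge|\mu_k|/G .$$
Inequality (4) in the original coordinates, together with (9), gives (10).

### B.2 Smoothed Muon

Here $\bar r=1$. Let $\phi(x)=x/\sqrt{x^2+\varepsilon^2}$. Identify a matrix $m$ with its symmetric dilation $\begin{pmatrix}0&m\\m^\top&0\end{pmatrix}$, and halve the trace inner product. Then $u_k=\phi(m_k)$.

Shifting the contour in the Fourier transform of $(1+x^2)^{-3/2}$ by $\pm i/2$ gives
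$$\phi(x)=\int\frac{\sin(tx)}t\,\rho(\varepsilon t)\,dt,\qquad|\rho(t)|\le Ce^{-|t|/2}.$$

Let $A,B$ be symmetric with $\|B\|_{\rm op}\le G/n$. The matrix $(e^{itA/l}e^{itwB/l})^l$ is unitary for real $w$. It is a finite combination of exponentials $e^{iuw}$ with $|u|\le|t|G/n$. By the Lie product formula, it converges to $e^{it(A+wB)}$ as $l\to\infty$, locally uniformly in $w\in\mathbb C$. The derivatives at $w=0$ therefore converge too.

By dominated convergence, $\Lambda$ annihilates $w\mapsto\sin(t(A+wB))$ when $|t|\le\Omega n/G$. For other $t$, its value has operator norm at most $1+|t|G/n$. Integrating in $t$,
$$\big\|\Lambda[w\mapsto\phi(A+wB)]\big\|_{\rm op}\le Ce^{-\Omega\varepsilon n/(2G)}\le C/K .$$

Now repeat the interpolation (3) over all indices, with no shift, for the odd function $\langle\mu_k,\phi(\cdot)\rangle$. Let $R_j^s$ be $M_k$ without its $j$-th term and with multipliers drawn from $\pi_s$. Writing $\mathrm d\phi$ for the derivative of the matrix function, we obtain
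$$\mathbb E_k\langle\mu_k,\phi(M_k)\rangle\ge\int_0^1\sum_{j<N}a_j\,\mathbb E_k\langle\mu_k,\mathrm d\phi(R_j^s)[\mu_k]\rangle\,ds-\frac{CNS}K .$$

In an eigenbasis of $A$, the map $\mathrm d\phi(A)$ multiplies entries by divided differences of $\phi$. These lie in $[\phi'(\|A\|_{\rm op}),1/\varepsilon]$. By Markov's inequality, $\|R_j^s\|_{\rm op}\le2G\,\mathbb E|W|$ with probability at least $1/2$. Since $\sum_{j<N}a_j\ge1/2$, the integral is at least $c'|\mu_k|^2$.

The same description shows that $\phi$ is $1/\varepsilon$-Lipschitz in Frobenius norm. Inequality (9) now gives (10).

### B.3 Adam

Put $b_j=\beta_2^j/n$ and $\Phi(z)=1/(\sqrt z+\varepsilon)$. In one coordinate, with $y_j=W_{k-j}g_{k-j,i}$, the update is
$$u(y)=\Big(\sum_ja_jy_j\Big)\,\Phi\Big(\sum_jb_jy_j^2\Big).$$
Since $\beta_1\le\beta_2$, we have $\sum_ja_j^2/b_j\le n$. Cauchy–Schwarz gives $|u|\le\sqrt n$, and it follows that
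$$|u(y)-u(y')|\le\frac2\varepsilon\sum_j\beta_2^{j/2}|y_j-y'_j| .$$
By (7) and $\beta_2^{N/2}\le1/K$, we may evaluate the last $N$ gradients at $z_k$ and delete the older ones, at an expected cost of $\tilde O(K^{-1/2})$.

We are left with i.i.d. scalars $g_j$ with mean $\mu$, second moment $s^2$, and $g_j^2\le\kappa s^2$. We may assume $s>0$.

Differentiating the admissibility identity gives $\mathbb E[W\cos(uW)]=1$ for $|u|\le\Omega$. For a standard Gaussian $\xi$, we have $e^{-tW^2}=\mathbb E_\xi\cos(\sqrt{2t}\,\xi W)$. Therefore
$$\big|\mathbb E[We^{-tW^2}]-1\big|\le C\,\mathbb P(\sqrt{2t}\,|\xi|>\Omega)\le Ce^{-c/t}.$$

Next, $\Phi(z)=\int_0^\infty e^{-\varepsilon y}e^{-y\sqrt z}\,dy$, and $z\mapsto e^{-y\sqrt z}$ is the Laplace transform of a Lévy distribution. So $\Phi(z)=\int e^{-tz}\,\varpi(dt)$ for a positive measure $\varpi$ of mass $1/\varepsilon$. For $V\ge0$ and $\alpha>0$, this yields
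$$\big|\mathbb E[W\Phi(V+\alpha W^2)]-\Phi(V)\big|\le C\int e^{-tV-c/(t\alpha)}\,\varpi(dt)\le\frac C\varepsilon e^{-c\sqrt{V/\alpha}}.\tag{11}$$

Let $V_j=\sum_{l\ne j}b_lW_l^2g_l^2$. We have $b_l\ge1/(en)$ for $l<n$. The variables $\min(W_l^2,1)g_l^2$ lie in $[0,\kappa s^2]$ and have mean at least $cs^2$. Chernoff's bound gives $V_j\ge cs^2$ with probability at least $1-e^{-cn/\kappa}$.

Apply (11) conditionally, with $V=V_j$ and $\alpha=b_jg_j^2\le\kappa s^2/n$. Terms with $g_j=0$ vanish. Since $g_j$ is independent of $V_j$,
$$\Big|\mathbb Eu-\mu\sum_{j<N}a_j\mathbb E\Phi(V_j)\Big|\le\frac{Cs}\varepsilon e^{-c\sqrt{n/\kappa}}\le\frac{Cs}{\varepsilon K}.$$
By convexity, $\mathbb E\Phi(V_j)\ge\Phi(S^2\mathbb EW^2)$. Also $\sum_{j<N}a_j\ge1/2$. Multiplying by $\mu$ and summing over coordinates gives (10). ∎

## C Proofs of the Lower Bounds

### C.1 Preliminary lemma

Let $H$ be the Huber function, with $H(0)=0$ and $H'(x)=\max(-1,\min(1,x))$.

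**Lemma 7 (Escape).** Let $x_1=1$ and $x_{k+1}=x_k-\eta u_k$ with $|u_k|\le3$. For $k_0\le k\le K$, suppose that
$$u_k\le Z_k,\qquad|Z_k|\le3,\qquad\mathbb EZ_k\le-\varrho<0,$$
and that $Z_k,Z_l$ are independent when $|k-l|\ge N$. If $K\ge C(k_0/\varrho+N/\varrho^2)$, then
$$\frac1K\sum_{k\le K}\mathbb E|H'(x_k)|\ge\frac14 .$$

*Proof.* For $K/2\le k\le K$, the variable $3k_0+\sum_{k_0\le l<k}Z_l$ bounds $\sum_{l<k}u_l$ from above. Its mean is at most $-\varrho K/4$ and its variance is at most $18NK$. By Chebyshev's inequality it is nonpositive with probability at least $1/2$. On that event $x_k\ge1$ and $H'(x_k)=1$. ∎

### C.2 Proof of Theorem 3

*The noise.* Let $P$ be the component of $z^3$ orthogonal to $z$ and $z|z|$ in $L^2[-1,1]$. It is odd, bounded and nonzero. Let $\xi$ have density $(1+P/\|P\|_\infty)/2$ on $[-1,1]$. Then
$$\mathbb E\xi=\mathbb E\xi|\xi|=0,\qquad\mathbb E|\xi|=\tfrac12,\qquad\mathbb E\xi^2=\tfrac13,\qquad\mathbb E\xi^3>0 .$$

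*The bias.* Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. Let $\xi_0$ be any independent centered variable in $[-1,1]$. We claim that, for an absolute $c_2\in(0,1]$ and weights satisfying (1),
$$\mathbb E\operatorname{sign}X\le-\frac c{\sqrt n},\qquad\text{where }X=\frac{c_2}n+\sum_{j<N}a_j\xi_j.\tag{12}$$

For large $n$, the variance $V$ of $X$ is of order $1/n$. Its third cumulant $T$ is positive and of order $1/n^2$. We use the inversion formula
$$\mathbb E\operatorname{sign}X=\frac2\pi\int_0^\infty\operatorname{Im}\mathbb Ee^{iuX}\,\frac{du}u .$$

The density of $\xi$ has bounded variation, so $|\mathbb Ee^{iu\xi}|\le(1+cu^2)^{-1/2}$. Hence $|\mathbb Ee^{iuX}|\le(1+cu^2/n^2)^{-n/20}$, and the range $u>n^{3/5}$ contributes $O(1/n)$.

For $u\le n^{3/5}$, Taylor expansion of the logarithm gives
$$\operatorname{Im}\mathbb Ee^{iuX}=e^{-Vu^2/2}\Big[\frac{c_2u}n-\frac{Tu^3}6+O\Big(\frac{u^2}{n^2}+\frac{u^4}{n^3}+\frac{u^6}{n^4}\Big)\Big].$$
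Integrating,
$$\mathbb E\operatorname{sign}X=\sqrt{\frac2{\pi V}}\Big(\frac{c_2}n-\frac T{6V}\Big)+O(1/n).$$
Since $T/V\ge c/n$, a small enough $c_2$ gives (12).

*The problem.* Let $\alpha=c_2/(2n)$, $x_1=1$, and
$$g(x,\xi)=G\big(\alpha H'(x)+\xi\big),\qquad f=G\alpha H,\qquad0<G\le1 .$$
This problem is 4-standard for large $n$. Let $\xi_k$ now denote the sample at step $k$. Since $\alpha+1/K\le c_2/n$, for $k\ge k_0$ we have
$$\operatorname{sign}(m_k)\le Z_k:=\operatorname{sign}\Big(\frac{c_2}n+\sum_{j<N}a_{k,j}\xi_{k-j}\Big).$$

For (a), take $G=1$. Inequality (12) and Lemma 7 with $\varrho=c/\sqrt n$ give $\mathcal E_K\ge\alpha/4$.

For (b), take $G=\varepsilon/n$. Because $\beta_2\ge1/2$, the recursion gives
$$0\le v_k\le\beta_2v_{k-1}+(1-\beta_2)g_k^2 .$$
Hence $\sqrt{\hat v_k}\le2G$, and $nr_k=|\xi_k|+O(1/n)$. Therefore
$$nr_k\operatorname{sign}(m_k)\le|\xi_k|Z_k+C/n .$$
Weighting the law of $\xi_k$ by $2|\xi_k|$ gives another centered probability law on $[-1,1]$. So (12) yields $\mathbb E[|\xi_k|Z_k]\le-c/\sqrt n$. Lemma 7, with step size $\eta/n$, gives $\mathcal E_K\ge G\alpha/4$. ∎

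**Remark 1 (Matching upper bound).** Let $W\equiv1$, $b=1$ and $\theta=0$, and suppose that $\delta=\sqrt{\kappa/n}$ is small. The large-signal case of Lemma 5 is unchanged.

In the small-signal case, $\operatorname{Var}g\ge3/4$. The variable $\operatorname{sign}(\mu)(M-h\mu)$ has mean at least $|\mu|/20$ and variance $V$ of order $1/n$. By the Berry–Esseen theorem, its distribution function differs from the matching Gaussian one by at most
$$CV^{-3/2}\sum_ja_j^3\,\mathbb E|g-\mu|^3\le C\sqrt{\kappa/n}.$$
This proves (5) with the present $\delta$. Sections A.5 and A.6 then apply unchanged.

### C.3 Proof of Theorem 4

*A family of centered laws.* Put $\alpha=1/(8n)$. Let $P_0$ give mass $1-\alpha$ to the point $\alpha$ and mass $\alpha$ to the point $-(1-\alpha)$. Let $P_1$ be uniform on $\{-1,1\}$. Every mixture $P_t=(1-t)P_0+tP_1$ is centered.

Let $B(t)$ be the expectation of $U$ on $n$ independent samples from $P_t$. Under $P_0$, all samples equal $\alpha$ with probability at least $7/8$. Scale invariance and the response condition give
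$$B(0)\ge\tfrac12-2\cdot\tfrac18=\tfrac14 .$$
Conditioning on which samples come from $P_1$ shows that
$$B(t)=\sum_{i=0}^nB_i\binom nit^i(1-t)^{n-i},\qquad|B_i|\le1 .$$
Hence $|B^{(l)}|\le(2n)^l$ on $[0,1]$ for every $l$.

*Extrapolation.* Put $p=2/\kappa$ and $l=\lceil8enp\rceil+3$. Interpolate $B$ at the $l$ nodes $t_i=p(1+i/l)$, $0\le i<l$, which lie in $[p,2p]\subset[0,1]$. The interpolation error at 0 is at most
$$\frac{(2n)^l(2p)^l}{l!}\le\Big(\frac{4enp}l\Big)^l\le\frac18 .$$
The absolute values of the Lagrange coefficients at 0 sum to at most
$$\sum_{i=0}^{l-1}\frac{(2l)^{l-1}}{i!\,(l-1-i)!}=\frac{(4l)^{l-1}}{(l-1)!}\le(4e)^l .$$
Some node $t$ therefore satisfies
$$|B(t)|\ge\varrho:=\tfrac18(4e)^{-l}\ge ce^{-Cn/\kappa}.$$

*The problem.* Put $q=\varrho/(4n)$. Draw $\xi\sim P_t$ and an independent $\iota\sim\mathrm{Bernoulli}(q)$, and set
$$g=(1-\iota)\xi+\iota H'(x),\qquad f=qH .$$
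Then $|g|\le1$ and $\mathbb Eg^2\ge(1-q)t\ge1/\kappa$. With $x_1=\pm1$, the problem is $\kappa$-standard.

Suppose $B(t)\le-\varrho$, and start at $x_1=1$. For $k\ge n$,
$$u_k\le Z_k:=U(\xi_k,\dots,\xi_{k-n+1};\omega_k,\dots,\omega_{k-n+1})+2\max_{j<n}\iota_{k-j},$$
and $\mathbb EZ_k\le-\varrho+2nq=-\varrho/2$. Lemma 7 with $N=k_0=n$ gives $\mathcal E_K\ge q/4$ whenever $K\ge Cn/\varrho^2$.

If $B(t)\ge\varrho$, start at $x_1=-1$ and apply the same argument to $-x_k$ and $-u_k$. In both cases
$$\mathcal E_K\ge\frac\varrho{16n}\ge\frac cn\,e^{-Cn/\kappa}.$$
The final statement of the theorem follows by substituting $n\le c\kappa\log K$ with $c$ small. ∎
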